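\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,margin=90pt]{geometry}
\usepackage{titlesec}
\usepackage{listings}
\usepackage{hyperref}

\titleformat{\section}{\normalfont\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}{\normalfont}{\thesubsection}{1em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\pf}{\par\noindent{\bf Proof.} }
\newcommand{\epf}[2]{\par\nopagebreak\hfill{\bf End of proof for #1 \ref*{#2}.}\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathcal H}
\newcommand{\Inf}{\mathcal I}
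\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[1]{\Vert #1\Vert_\infty}
\newcommand{\nt}[1]{\Vert #1\Vert_2}
\renewcommand{\lstlistingname}{Algorithm}

\title{\large Compensation in space and the memory needed for accurate time stepping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compensated summation keeps rounding errors from building up in time stepping, at the price of a second word for every unknown.
We determine when extra storage is needed for explicit, stable, linear difference schemes with constant coefficients on periodic grids, for any system in any dimension, with sources that are not known in advance.
If the amplification matrix has spectral radius below one at even a single frequency, the rounding errors can be handed to neighboring grid points instead of the next time step.
One word per unknown then gives an error $\mathcal O(\epsilon)$ in the maximum norm, uniformly in the mesh and in the number $n$ of steps.
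Here the unit round-off $\epsilon$ must lie below a threshold set by the scheme, and temporaries and a thin seam of grid points carry $\mathcal O(\log n)$ extra bits.
For smooth solutions, a local average of the stored values can even be made to converge at the order of the scheme while the storage format stays fixed.
If there is no such frequency, every one-pass method with error $\delta\le n^{-1/2}$ needs at least a constant times $\log n$ extra bits per unknown, less a doubly logarithmic term.
This lower bound comes from a general formula.
For every contraction $A$ on $\R^N$, with sizes and errors measured in mean square, $n\delta^2\le1$ and $N\ge6\ln(1/\delta)$, the least number of bits per unknown is
$\log_2\frac1\delta+\frac1{2N}\log_2\det\sum_{j<n}(A^j)^TA^j+\mathcal O(1)$.
Bounds that do not depend on the mesh are also proved for classes of schemes with rough coefficients, boundaries or lower order nonlinear terms.
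\end{abstract}

\section{Introduction}
Narrow floating point formats appeal to those who run large simulations because they shrink the data that must be stored and moved.
The obstacle is that a time stepping code rounds its whole state at every step, so the error can grow in proportion to the number $n$ of steps.
Since a finer mesh needs more steps, refinement eventually makes the result worse.

The standard remedy is compensated summation \cite{kahan,dekker}, which saves the rounding error of each update and adds it back one step later.
Gao and Baidoo \cite{GB} recently analyzed several versions through exact relations between consecutive steps, and obtained error bounds of order $\epsilon+n\epsilon^2$ and $n\epsilon^2$, where $\epsilon$ is the unit round-off.
They also point out that the additional arithmetic matters little on current machines, where cost is governed by data movement.
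By that measure compensation is expensive on a grid, since two words per unknown occupy as much memory as the next wider format.
A second word is nevertheless carried from step to step in the half precision wave simulations of Gao and Harms \cite{GH} and in the single precision integrators of Barad \cite{barad}.
Stochastic rounding avoids it.
For the heat equation with step size $\tau$, Croci and Giles \cite{CG} showed that it replaces the error $\mathcal O(\epsilon\tau^{-1})$ of nearest rounding by $\mathcal O(\epsilon\tau^{-1/4})$ in one dimension, and by an essentially bounded multiple of $\epsilon$ in higher dimensions.
They name hyperbolic and nonlinear problems as open directions.

This work asks how much has to be remembered between steps.
We answer the question for all explicit, stable, linear schemes with constant coefficients on periodic grids.
Call such a scheme \emph{damped} if its amplification matrix has spectral radius below one at some frequency.
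For a damped scheme, the rounding errors can be passed to neighboring grid points within the same step.
If $\epsilon$ is below a threshold that depends only on the scheme, one word per unknown then gives an error $\mathcal O(\epsilon)$ relative to the maximum of the solution, whatever the mesh and the number of steps (Theorem \ref{thm:const}).
The method is deterministic, leaves the scheme unchanged and asks no smoothness of the data.
Higher precision is used only for temporaries and on a vanishing fraction of the grid.
For smooth solutions, a local average of the stored values can be made to converge at the full order of the scheme in a fixed storage format (Corollary \ref{cor:conv}).
For a scheme that is not damped, no encoding of the state can do the same.
Any one-pass method with error $\delta\le n^{-1/2}$ needs at least a constant times $\log n$ extra bits per unknown, less a doubly logarithmic term (Corollary \ref{cor:dich}).

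The lower bound is part of a formula that holds for every contraction, with or without a grid.
In mean square, and for $n\delta^2\le1$ and at least $6\ln(1/\delta)$ unknowns, Theorem \ref{thm:memory} determines the necessary number of bits per unknown up to an additive constant.
For a scalar scheme, the formula involves the geometric mean of the factors by which the Fourier modes accumulate noise, where the analysis of plain stochastic rounding involves their arithmetic mean.
For the one-dimensional heat scheme with mesh ratio $1/4$ on fine grids, the term that depends on $n$ stays below $0.73$ bits.

The construction extends beyond constant coefficients.
It applies to scalar forward Euler schemes with rough coefficients and boundaries, when the step is strictly below a step that is stable in the maximum norm and the leading stencil coefficient is bounded away from zero (Theorem \ref{thm:var}).
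It tolerates lower order nonlinear terms on bounded time intervals (Theorem \ref{thm:nonlin}).
With stochastic rounding it covers diffusion on arbitrary connected graphs, and energy conserving wave schemes once a high order filter is added (Corollary \ref{cor:energy}).

Several ingredients are old.
Passing quantization errors to neighbors is the principle of error diffusion \cite{FS} and of sigma-delta modulation \cite{DD}, and recursive digital filters use error feedback in time \cite{TL}.
Geometric means appear in the theory of optimal noise shaping \cite{GC} and, under a white noise model, in the minimum round-off filters of Mullis and Roberts \cite{MR}.
The closest uniform bounds that we know concern random walks.
Cooper and Spencer \cite{CS} follow the discrete heat equation deterministically with bounded error, but keep an extra state at every site.
Sauerwald and Sun \cite{SS} control randomly rounded flows on a graph by an energy argument, which we reuse in Section \ref{sec:sr}.
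Our lower bound uses entropy estimates in the manner of sequential rate distortion theory \cite{TSM}, where the constraint is on the bits transmitted and the receiver's memory is free.
To our knowledge, the deterministic bounds without an extra state at each point, the dichotomy, and the memory formula for arbitrary methods are new.

Section \ref{sec:setup} sets up the problem and the algorithm.
Sections \ref{sec:rn} and \ref{sec:sr} analyze it under nearest and stochastic rounding.
Section \ref{sec:memory} proves the memory formula and the dichotomy, Section \ref{sec:examples} works through examples, and Section \ref{sec:concl} concludes.

\section{Floating point time stepping}
\label{sec:setup}

\subsection{Formulation of the problem}
Given a real $N\times N$ matrix $A$, we wish to follow the recurrence
\begin{equation}
\label{eq:rec}
y_0=0,\qquad y_k=Ay_{k-1}+x_k,\qquad k=1,\dots,n.
\end{equation}
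The source $x_k\in\R^N$ is available only during step $k$, and $x_1$ holds the initial data.
The choice $A=I$ gives $N$ independent recursive sums.

The state is stored in Dekker's binary system $\D$, which consists of the numbers $f\cdot2^E$ with integers $|f|<2^t$ and $E_{\min}\le E\le E_{\max}$; see \cite[Section 2]{GB}.
We write $\epsilon=2^{-t}$ and denote rounding to $\D$ by $fl$.
Through Section \ref{sec:sr} we assume
\begin{equation}
\label{eq:M}
\nm{y_k}\le M\qquad(k\le n),
\end{equation}
where $M$ is a power of two such that $M$ and $2M$ are normal numbers of $\D$.
All multiples of $2\epsilon M$ in $[-2M,2M]$ then belong to $\D$.
Under nearest rounding, with any rule for ties and with subnormal results included,
\begin{equation}
\label{eq:round}
|w|\le2M\quad\Longrightarrow\quad|fl(w)|\le2M\ \text{ and }\ |fl(w)-w|\le\epsilon M.
\end{equation}
This is the only property of nearest rounding that we use.

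\subsection{Compensation in time}
A compensated code stores two vectors $s_k$ and $c_k$, with $c_k$ at the level of the rounding errors.
It evaluates the increment $(A-I)s_{k-1}+x_k$ from the leading words and adds it to the pair.
If these operations are exact, consecutive steps are related by
\begin{equation}
\label{eq:time}
s_k+c_k=A(s_{k-1}+c_{k-1})+x_k+(I-A)c_{k-1}.
\end{equation}
The effect of the second word is thus to multiply the rounding error by $I-A$, which is small on the modes that change slowly.
On a grid, such a factor can be produced without remembering anything, because a stencil operator becomes triangular after a shift.

\subsection{Compensation in space}
\begin{definition}[Feedback matrix]
Split the $N$ indices into a \emph{bulk}, ordered by $\prec$, and a \emph{seam}.
A real $N\times N$ matrix $Q$ is a feedback matrix if $Q_{ii}=1$ for $i$ in the bulk, and $Q_{il}=0$ whenever $i\prec l$ both lie in the bulk.
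\end{definition}

Algorithm \ref{alg:sweep} performs one step.
Each bulk unknown is stored as a single number of $\D$, and each seam unknown is stored in higher precision.
The vector $e$ is discarded at the end of the step.

\begin{center}
\begin{minipage}{0.92\linewidth}
\begin{lstlisting}[basicstyle=\ttfamily\small,caption={one time step with compensation in space.},label={alg:sweep}]
for i = bulk indices in order, then seam indices
    w = (A*s_old)[i] + x[i] + sum(Q[i,l]*e[l], l visited);
    if i in bulk
        s[i] = fl(w);  e[i] = s[i] - w;
    else
        s[i] = w;      e[i] = 0;
    end
end
\end{lstlisting}
\end{minipage}
\end{center}

We assume that the temporary $w$ is computed with absolute error at most $\eta$, as long as no earlier $w$ has exceeded $2M$ in modulus, and that \texttt{e[i]} is formed exactly.
By the definition of a feedback matrix, the stored vectors then satisfy
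\begin{equation}
\label{eq:step}
s_0=0,\qquad s_k=As_{k-1}+x_k+Qe_k+r_k,\qquad\nm{r_k}\le\eta.
\end{equation}
Subtracting \eqref{eq:rec} gives
\begin{equation}
\label{eq:err}
s_k-y_k=\sum_{j=0}^{k-1}A^j\,(Qe_{k-j}+r_{k-j}).
\end{equation}
Accordingly, we define
\[
\Lambda_n=\sum_{j<n}\nm{A^jQ},\qquad K_n=\sum_{j<n}\nm{A^j},\qquad E_n=\Lambda_n\epsilon M+K_n\eta.
\]

\begin{lemma}[Error propagation]
\label{lem:basic}
Under nearest rounding, if $E_n\le M$, then every $w$ satisfies $|w|\le2M$, and $\nm{e_k}\le\epsilon M$ and $\nm{s_k-y_k}\le E_n$ for all $k\le n$.
\end{lemma}
\pf
We use induction over the values $w$ in the order of their computation.
Consider index $i$ of step $k$, and suppose that all earlier values had modulus at most $2M$.
By \eqref{eq:round}, the rounding errors produced so far have modulus at most $\epsilon M$.
The difference $w-(y_k)_i$ is the $i$th entry of the right side of \eqref{eq:err}, with zeros in place of the entries of $e_k$ and $r_k$ not yet produced.
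Hence $|w|\le M+E_n\le2M$, which completes the induction.
The bound on $s_k-y_k$ follows from \eqref{eq:err}.
\epf{Lemma}{lem:basic}

\begin{remark}[Temporaries]
For a fixed stencil, temporaries and seam values of $\mathcal O(\log(M/\eta))$ bits suffice.
They can also be built from working precision operations.
Suppose that the entries of $A$ and $x_k$ lie in $\D$.
Split each product in $As_{k-1}$ exactly into two words \cite{dekker}, round the small products $Q_{il}e_l$, and add all terms by the double 6op algorithm of \cite[Section 4.4]{GB}.
Barring underflow and overflow in these operations, this gives $\eta=\mathcal O(\epsilon^2M)$.
In the bulk, the two words returned are exactly \texttt{s[i]} and \texttt{-e[i]}.
If the powers of $A$ are bounded in the maximum norm, then $E_n=(\Lambda_n\epsilon+\mathcal O(n\epsilon^2))M$.
\end{remark}

\section{Compensation in space under nearest rounding}
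\label{sec:rn}
It remains to find a sparse feedback matrix with a small seam for which $\Lambda_n$ is bounded.
From now on, $\prec$ denotes the lexicographic order when applied to $\Z^d$.
This order is compatible with addition.

\subsection{Constant coefficients}
Consider the periodic grid $(\Z/L\Z)^d$ with $m$ unknowns at each point, so that $N=mL^d$.
For $\nu\in\Z^d$, let $S^\nu$ be the shift $(S^\nu y)(i)=y(i-\nu)$.
We write $S_l$ for the unit shift along axis $l$, and $\nabla=I-S_d$.
A \emph{scheme} is a Laurent polynomial $G(\zeta)=\sum_\nu G_\nu\zeta^\nu$ with real $m\times m$ coefficients that do not depend on $L$.
It defines the matrix $A=G(S)$.
This includes explicit Runge--Kutta and multistep discretizations at a fixed mesh ratio, the latter written as systems.
Let $\T^d=\{\zeta:|\zeta_1|=\dots=|\zeta_d|=1\}$, and let $\rho(\zeta)$ be the spectral radius of $G(\zeta)$.

\begin{definition}[Stable, damped]
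The scheme is \emph{stable} if there is a $K$ with $\nt{G(\zeta)^j}\le K$ for all $j\ge0$ and $\zeta\in\T^d$.
It is \emph{damped} if $\rho(\zeta)<1$ for at least one $\zeta\in\T^d$.
\end{definition}

We call a real Laurent polynomial \emph{causal} if it has the form $q(\zeta)=1+\sum_{\nu\succ0}q_\nu\zeta^\nu$.
Products of causal polynomials are causal.
Let $R$ bound $\nm\nu$ over the exponents of $q$, let $L>2R$, and take as the bulk all unknowns at the points of $\{R,\dots,L-1-R\}^d$, with the points in lexicographic order.
For $i$ in the bulk, none of the points $i-\nu$ wraps around the grid, and $i-\nu\prec i$ when $\nu\succ0$.
Therefore $Q=q(S)$, acting on each component separately, is a feedback matrix.
Its seam contains at most the fraction $2dR/L$ of the unknowns.

\begin{theorem}[Damped schemes need one word per unknown]
\label{thm:const}
Let $G$ be stable and damped.
There are a causal polynomial $q$ and constants $\Lambda$ and $C$, all depending only on $G$, such that $Q=q(S)$ satisfies
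\[
\Lambda_n\le\Lambda,\qquad K_n\le Cn^{1+d/2}\qquad\text{for all $n$ and all $L>2R$.}
\]
If $(\Lambda+1)\epsilon\le1$ and $\eta\le\epsilon M/K_n$, then for all sources that satisfy \eqref{eq:M}, Algorithm \ref{alg:sweep} with nearest rounding gives
\begin{equation}
\label{eq:main}
\nm{s_k-y_k}\le(\Lambda+1)\,\epsilon M\qquad(k\le n).
\end{equation}
\end{theorem}
\pf
We construct a scalar polynomial that is small wherever the scheme damps weakly, and then take a power of it.
Throughout, $C$ denotes constants that depend only on $G$.

Stability implies $\rho\le1$ on $\T^d$.
Define the real Laurent polynomial
\[
\chi(\zeta)=\det\big(I-G(\zeta)\otimes G(\zeta^{-1})\big).
\]
On $\T^d$, the matrix $G(\zeta^{-1})$ is the complex conjugate of $G(\zeta)$.
If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $G(\zeta)$, we thus have $\chi(\zeta)=\prod_{a,b}(1-\lambda_a\overline{\lambda_b})$.
This is nonzero where $\rho<1$, so $\chi$ is not the zero polynomial.
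One factor equals $1-\rho^2$ and all factors have modulus at most $2$, so
\begin{equation}
\label{eq:chi}
|\chi(\zeta)|\le2^{m^2}\big(1-\rho(\zeta)\big)\qquad(\zeta\in\T^d).
\end{equation}
Divide $\chi$ by its nonzero term with the lexicographically smallest exponent.
The quotient $q_0$ is causal and satisfies $|q_0|\le C(1-\rho)$ on $\T^d$.
We take $q=q_0^{\,m+d}$.

Next, write the Schur form of $G(\zeta)$ as a diagonal matrix of norm $\rho$ plus a strictly upper triangular matrix, whose norm is at most $2K$.
In the expansion of the $j$th power, every product with $m$ or more strictly triangular factors vanishes.
For $j\ge m$ this yields
\[
\nt{G(\zeta)^j}\le\sum_{l<m}\binom jl(2K)^l\rho^{\,j-l}\le Cj^{m-1}\rho^{\,j-m+1}.
\]
For $0\le\rho\le1$ and $a,l\ge1$, the inequality $\rho\le\exp(\rho-1)$ gives $(1-\rho)^a\rho^l\le(a/l)^a$.
Taking $a=m+d$ and $l=j-m+1$, and enlarging $C$ to cover $j<m$, we obtain
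\begin{equation}
\label{eq:decay}
\sup_{\zeta\in\T^d}\nt{q(\zeta)G(\zeta)^j}\le C(j+1)^{-d-1}\qquad(j\ge0).
\end{equation}

Finally, we pass to the maximum norm.
For every $L$, the norm $\nm{A^jQ}$ is at most the sum of the moduli of all entries of all coefficients of $qG^j$.
There are at most $C(j+1)^d$ nonzero coefficients.
The Cauchy--Schwarz inequality, Parseval's identity and \eqref{eq:decay} therefore give
\[
\nm{A^jQ}\le C(j+1)^{d/2}(j+1)^{-d-1}=C(j+1)^{-1-d/2},
\]
which is summable.
The same argument without $q$ gives $\nm{A^j}\le C(j+1)^{d/2}$, and hence the bound on $K_n$.
Under the stated conditions, $E_n\le(\Lambda+1)\epsilon M\le M$, so Lemma \ref{lem:basic} gives \eqref{eq:main}.
\epf{Theorem}{thm:const}

\begin{remark}[Cost]
The sweep takes a bounded number of operations per unknown, on temporaries of $\mathcal O(t+\log n)$ bits.
Only $\mathcal O(N/L)$ entries of $e$ are needed at any moment.
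Many schemes satisfy $\rho(\zeta)\le1-c|1-\zeta_d|^{2a}$ for some $c>0$ and some integer $a$.
Then $(1-\zeta_d)^{2a}$ can serve as $q_0$, so $Q$ is a power of $\nabla$ and the grid lines are swept independently.
A seam may always be enlarged without affecting the bounds, which allows the grid to be cut into tiles that are swept in parallel.
\end{remark}

\subsection{Convergence in a fixed storage format}
The values stored in the bulk lie in $\D$, so the order $\epsilon M$ in \eqref{eq:main} cannot be improved.
Their local averages are not subject to this limit.
Let $h=1/L$ and $\ell=\lceil h^{-1/2}\rceil$.
For an integer $p\ge1$, put
\[
B=\Big(\frac1\ell\sum_{l<\ell}S_d^{\,l}\Big)^{2p},\qquad\Pi=I-(I-B)^{2p}.
\]
The operator $\Pi$ is a signed average over a distance $\mathcal O(h^{1/2})$.
It is applied only when output is wanted.

\begin{corollary}[Convergence at the order of the scheme]
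\label{cor:conv}
Let $G$, $q$ and $\Lambda$ be as in Theorem \ref{thm:const}, and fix $M$ and a format with $(4^p\Lambda+1)\epsilon\le1$.
As $h\to0$, suppose that \eqref{eq:M} holds and that $\nm{y_n-Y}=\mathcal O(h^p)$, where $n=n(h)$ and $Y$ is the restriction to the grid of a fixed $1$-periodic function of class $C^{2p}$.
Run Algorithm \ref{alg:sweep} with $Q=\nabla^{2p}q(S)$ and $\eta\le h^p\epsilon M/K_n$.
Then $\nm{\Pi s_n-Y}=\mathcal O(h^p)$.
\end{corollary}
\pf
The polynomial $(1-\zeta_d)^{2p}q$ is causal, and $\nabla$ commutes with $A$.
Hence $\Lambda_n\le4^p\Lambda$ and Lemma \ref{lem:basic} applies.
By \eqref{eq:err},
\[
s_n-y_n=\nabla^{2p}z+z',\qquad\nm z\le\Lambda\epsilon M,\qquad\nm{z'}\le h^p\epsilon M.
\]
We have $\Pi=XB$, where $X=\sum_{l<2p}(I-B)^l$ has norm at most $4^p$.
Moreover, $B\nabla^{2p}=\ell^{-2p}(I-S_d^{\,\ell})^{2p}$ has norm at most $4^ph^p$.
It follows that $\nm{\Pi(s_n-Y)}=\mathcal O(h^p)$.
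Since $B$ is a convex combination of shifts by fewer than $2p\ell$ cells, $I-B=X'\nabla$ for a polynomial $X'$ in $S_d$ with $\nm{X'}\le2p\ell$.
Thus $\nm{Y-\Pi Y}\le(2p\ell)^{2p}\nm{\nabla^{2p}Y}=\mathcal O((\ell h)^{2p})=\mathcal O(h^p)$.
\epf{Corollary}{cor:conv}

When $n$ is polynomial in $1/h$, the seam adds $\mathcal O(h\log(1/h))$ bits per unknown.
The storage per unknown therefore tends to one word of the fixed format while the error tends to zero.

\subsection{Variable coefficients and boundaries}
Without Fourier analysis, we can build $Q$ from the scheme itself, as \eqref{eq:time} suggests.
Let the unknowns be indexed by an arbitrary finite set $\Omega\subset\Z^d$.
The first hypothesis below describes a forward Euler step whose size is the fraction $\theta$ of a stable one.

\begin{theorem}[Rough coefficients]
\label{thm:var}
Let $A=(1-\theta)I+\theta U$, where $0<\theta<1$ and $\nm{U^j}\le K$ for all $j\ge0$.
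Suppose that there is a $\nu\succ0$ such that $A_{il}=0$ whenever $l-i\succ\nu$.
Given $\alpha>0$, let the bulk consist of the points $i$ for which $i,\,i+\nu,\,i+2\nu,\,i+3\nu\in\Omega$ and
\[
|A_{i+a\nu,\,i+(a+1)\nu}|\ge\alpha\qquad(a=0,1,2).
\]
Then there is a feedback matrix, whose columns are multiples of columns of $(I-A)^3$, such that for all $n$
\[
\Lambda_n\le\frac{5K}{\alpha^3}\Big(\frac\theta{1-\theta}\Big)^{3/2},\qquad K_n\le Kn.
\]
\end{theorem}
\pf
Put $X=(I-A)^3$.
A sum of three offsets, each $\preceq\nu$, is $\preceq3\nu$, with equality only if all three equal $\nu$.
Hence $X_{il}=0$ when $l-i\succ3\nu$, and $|X_{i,i+3\nu}|\ge\alpha^3$ for $i$ in the bulk.
For $l$ in the bulk define $Q_{il}=X_{i,l+3\nu}/X_{l,l+3\nu}$, and let the other columns of $Q$ vanish.
Then $Q_{ll}=1$, and $Q_{il}=0$ for $i\prec l$, so $Q$ is a feedback matrix.
Also, $Q=XJ$, where each row of $J$ has at most one nonzero entry, of modulus at most $\alpha^{-3}$.

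We have $A^jX=\theta^3(I-U)^3\big((1-\theta)I+\theta U\big)^j$.
Expanding in powers of $U$ and applying Lemma \ref{lem:binom} below gives
\[
\nm{A^jQ}\le\frac K{\alpha^3}\Big(\frac\theta{1-\theta}\Big)^{3/2}\binom{j+3}3^{-1/2}.
\]
From $\sqrt{j+1}+\sqrt{j+3}\le2\sqrt{j+2}$ we get
\begin{equation}
\label{eq:tele}
\binom{j+3}3^{-1/2}\le\sqrt6\,\Big(\frac1{\sqrt{j+1}}-\frac1{\sqrt{j+3}}\Big).
\end{equation}
The right side sums over $j\ge0$ to $\sqrt6+\sqrt3<5$.
Lastly, $A^j$ is a convex combination of powers of $U$, so $K_n\le Kn$.
\epf{Theorem}{thm:var}

For example, take the $(2d+1)$-point diffusion scheme with Dirichlet or Neumann conditions, at a fixed mesh ratio strictly below its monotonicity limit.
The conductivities may vary arbitrarily between two positive constants.
Then $K=1$, $\nu$ is the first unit vector, and the seam lies within three cells of the boundary.
The bound on $\Lambda_n$ does not depend on the mesh or on the shape of $\Omega$.

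\begin{lemma}
\label{lem:binom}
For $0<\theta<1$ and integers $a\ge1$ and $j\ge0$, the moduli of the coefficients of $(1-\zeta)^a(1-\theta+\theta\zeta)^j$ sum to at most $\big(\theta(1-\theta)\big)^{-a/2}\binom{j+a}a^{-1/2}$.
\end{lemma}
\pf
Let $Z_1,\dots,Z_{j+a}$ be independent Bernoulli variables with mean $\theta$ and sum $Z$.
Put $\sigma_l=(\theta-Z_l)/\sqrt{\theta(1-\theta)}$.
By independence,
\[
\E\big[\sigma_1\cdots\sigma_a\,\zeta^Z\big]=\big(\theta(1-\theta)\big)^{a/2}(1-\zeta)^a(1-\theta+\theta\zeta)^j.
\]
The moduli of the coefficients on the left sum to $\E\big|\E[\sigma_1\cdots\sigma_a\mid Z]\big|$.
By symmetry, the conditional expectation is the average of all $\binom{j+a}a$ products of $a$ distinct $\sigma_l$.
These products are orthonormal, so their average has root mean square $\binom{j+a}a^{-1/2}$.
\epf{Lemma}{lem:binom}

\subsection{Nonlinear terms}
Replace \eqref{eq:rec} by $y_k=Ay_{k-1}+F(y_{k-1})+x_k$, and include $F(s_{k-1})$ in the computation of $w$.
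We keep \eqref{eq:M} and the meaning of $\eta$.
The feedback matrix is chosen for $A$ alone.

\begin{theorem}[Lower order nonlinear terms]
\label{thm:nonlin}
Suppose that $\nm{A^j(F(y)-F(y'))}\le\lambda_j\nm{y-y'}$ whenever $\nm y,\nm{y'}\le2M$.
Let $\omega\ge0$ satisfy $\sum_{j\ge0}\lambda_j\exp(-\omega(j+1))\le\frac12$.
Under nearest rounding, if $2E_n\exp(\omega n)\le M$, then $\nm{s_k-y_k}\le2E_n\exp(\omega k)$ for all $k\le n$.
\end{theorem}
\pf
The right side of \eqref{eq:err} acquires the term $\sum_{j<k}A^j\big(F(s_{k-1-j})-F(y_{k-1-j})\big)$.
If the claim holds before step $k$, this term has norm at most $2E_n\sum_j\lambda_j\exp(\omega(k-1-j))\le E_n\exp(\omega k)$.
The induction in the proof of Lemma \ref{lem:basic} then goes through step $k$, with $E_n+E_n\exp(\omega k)\le2E_n\exp(\omega k)\le M$ in place of $E_n$.
\epf{Theorem}{thm:nonlin}

In the following two cases one can take $\omega=\mathcal O(\tau)$, where $\tau$ is the step size.
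The factor $\exp(\omega n)$ is then bounded on bounded time intervals, independently of the mesh.
The first case is a reaction term $F=\tau f$, with $f$ Lipschitz and $A$ power bounded in the maximum norm, for which $\lambda_j=\mathcal O(\tau)$.

The second is a viscous conservation law.
Let $A=I+\mu\sum_l(S_l-2I+S_l^{-1})$ with fixed $\mu=\tau/h^2<1/(2d)$, and let $F(y)=(\tau/h)\sum_l(I-S_l)f_l(y)$ with Lipschitz numerical fluxes $f_l$.
For $\theta=2\min(\mu,1-2d\mu)$ and each $l$, we have $A=\theta(I+S_l)/2+(1-\theta)U$, where $U$ is a convex combination of shifts.
Expand $A^j$ binomially and apply Lemma \ref{lem:binom} to the powers of $(I+S_l)/2$.
With $Z$ binomial with parameters $j$ and $\theta$, this gives
\[
\nm{A^j(I-S_l)}\le2\,\E(Z+1)^{-1/2}\le2\big(\theta(j+1)\big)^{-1/2}.
\]
Thus $\lambda_j=\mathcal O(\sqrt{\tau/(j+1)})$, and the sum in the theorem is $\mathcal O(\sqrt{\tau/\omega})$.

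\section{Compensation in space under stochastic rounding}
\label{sec:sr}
Stochastic rounding sends $w$ to one of its two neighbors in $\D$, using fresh randomness, so that the expected result is $w$.
With this choice of $fl$, an energy inequality is enough to control Algorithm \ref{alg:sweep}, and the matrix may change from step to step.
Let $A_k$ be a deterministic matrix used at step $k$, and put $\Phi_{kj}=A_k\cdots A_{j+1}$, with $\Phi_{kk}=I$.
Define
\[
C_k=\sum_{j=1}^k\Phi_{kj}QQ^T\Phi_{kj}^T,\qquad V_n=\max_{k\le n}\max_i\,(C_k)_{ii},\qquad K_n=\max_{k\le n}\sum_{j=1}^k\nm{\Phi_{kj}}.
\]
We use the Azuma--Hoeffding inequality \cite{hoeffding} in the following form.
Let $z$ be a finite sum of martingale differences, the $l$th of which lies, given the past, in an interval of length at most a constant $\Delta_l$.
With $\sigma^2=\frac14\sum_l\Delta_l^2$,
\begin{equation}
\label{eq:azuma}
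\E z^2\le\sigma^2,\qquad\Pr(|z|\ge\lambda)\le2\exp\big(-\lambda^2/(2\sigma^2)\big),\qquad\E z^4\le16\sigma^4.
\end{equation}
The last bound follows by integrating the tail bound.

\begin{theorem}[Energy criterion]
\label{thm:sr}
Use stochastic rounding in Algorithm \ref{alg:sweep}, and suppose that $K_n\eta\le M/2$.
There are random vectors $z_k$, whose entries have mean zero and satisfy \eqref{eq:azuma} with $\sigma^2=V_n\epsilon^2M^2$, such that
\[
\nm{s_k-y_k-z_k}\le K_n\eta\qquad(k\le n)
\]
outside an event of probability at most $2nN\exp\big(-1/(8V_n\epsilon^2)\big)$.
If a positive semidefinite matrix $P$ satisfies
\begin{equation}
\label{eq:lyap}
A_kPA_k^T+QQ^T\le P\qquad\text{for all }k,
\end{equation}
then $V_n\le\max_iP_{ii}$ for all $n$.
\end{theorem}
\pf
Let $\tilde e_k$ agree with $e_k$ until the first time that some $w$ exceeds $2M$ in modulus, and let all entries from that one on be zero.
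Since $w$ is known before it is rounded, the entries of the $\tilde e_k$ are martingale differences in the order of computation.
Each lies, given the past, in an interval of length at most $2\epsilon M$.
Put $z_k=\sum_{j\le k}\Phi_{kj}Q\tilde e_j$.
The squared coefficients in the $i$th entry of $z_k$ sum to $(C_k)_{ii}$, so \eqref{eq:azuma} applies.

If no $w$ exceeds $2M$ in modulus, then $s_k-y_k-z_k=\sum_j\Phi_{kj}r_j$, which has norm at most $K_n\eta$.
Otherwise, let the first such $w$ occur at index $i$ of step $k$.
Then $w-(y_k)_i$ differs from $(z_k)_i$ by at most $K_n\eta$, so $|(z_k)_i|>M/2$.
The tail bound and a union bound over the $nN$ pairs $(k,i)$ give the stated probability.
Finally, $C_0=0$ and $C_k=A_kC_{k-1}A_k^T+QQ^T$, so \eqref{eq:lyap} implies $C_k\le P$ by induction.
\epf{Theorem}{thm:sr}

\begin{corollary}[Unstructured diffusion and filtered waves]
\label{cor:energy}
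The following bounds hold for all $n$.
\begin{enumerate}
\item[(a)] Let $A_k=I-\mathcal L_k$, where each $\mathcal L_k$ is a graph Laplacian with nonnegative weights and $\nt{\mathcal L_k}\le1$.
Suppose that the weights are at least $\alpha>0$ on a fixed spanning tree.
Then there is a feedback matrix with a seam of one vertex for which $V_n\le1/\alpha$.
\item[(b)] On the periodic grid with $L>2a$, let $U$ be any matrix with $U^THU\le H$ for some positive definite $H$.
Put $Q=\nabla^a$, $\gamma=4^{-a}/\nt H$ and $A=(I-\gamma QQ^TH)U$.
Then $V_n\le4^a\nt H\nt{H^{-1}}$.
\end{enumerate}
\end{corollary}
\pf
(a) Root the tree, take the root as the seam, and visit children before parents.
For $l$ other than the root, let column $l$ of $Q$ have the entry $1$ at $l$ and $-1$ at the parent of $l$.
Let the remaining column vanish.
Then $QQ^T$ is the unweighted Laplacian of the tree, and $\alpha QQ^T\le\mathcal L_k\le I-A_k^2$.
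Thus \eqref{eq:lyap} holds with $P=I/\alpha$.

(b) The matrix $H^{1/2}UH^{-1/2}$ is a contraction, and so is its transpose.
Hence $UH^{-1}U^T\le H^{-1}$.
Since $\gamma Q^THQ\le I$, we obtain
\[
AH^{-1}A^T\le H^{-1}-2\gamma QQ^T+\gamma^2Q(Q^THQ)Q^T\le H^{-1}-\gamma QQ^T.
\]
Thus \eqref{eq:lyap} holds with $P=H^{-1}/\gamma$.
\epf{Corollary}{cor:energy}

Part (b) applies, for instance, to staggered leapfrog schemes that conserve a positive discrete energy, with variable coefficients allowed.
Unlike our other results, it changes the scheme.
The added factor is an artificial dissipation of Kreiss--Oliger type \cite{KO}, which alters a step by $\mathcal O(h^{2a})$ where $HUy$ is smooth.
The next section shows that an undamped scheme cannot be treated without some such change.

\section{Memory required by any method}
\label{sec:memory}

\subsection{The memory formula}
We now allow every way of encoding the state and unlimited computation within a step.
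Only the bits that survive from one step to the next are counted.

\begin{definition}[One-pass method]
A one-pass method with $b$ bits per unknown has a memory $\mu_k$ that takes at most $2^{bN}$ values.
It starts from a fixed $\mu_0$, computes $\mu_k$ from $\mu_{k-1}$ and $x_k$, and computes an output $\hat y_k$ from $\mu_k$.
These maps are measurable, may depend on $k$, and may be chosen at random independently of the sources.
The method has accuracy $\delta$ on a set $\mathcal K\subset\R^N$ if $\E\nt{\hat y_k-y_k}^2\le\delta^2N$ for all $k\le n$, for every sequence of real sources with $y_1,\dots,y_n\in\mathcal K$.
\end{definition}

Let $b_2$ be the least $b$ that allows accuracy $\delta$ on the ball $\nt y^2\le N$, and let $b_\infty$ be the least $b$ for the cube $\nm y\le1$.
Clearly $b_\infty\le b_2$.
Define
\[
W_n=\sum_{j<n}(A^j)^TA^j,\qquad\kappa_n(A)=\frac1{2N}\log_2\det W_n.
\]
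For recursive summation, $\kappa_n(I)=\frac12\log_2n$.

\begin{theorem}[Memory formula]
\label{thm:memory}
Suppose that $\nt{TAT^{-1}}\le1$ for a real matrix $T$ with condition number at most $c$, and that $n\delta^2\le1$.
There is a constant $C$, depending only on $c$, such that
\begin{subequations}
\begin{align}
b_2&\le\log_2(1/\delta)+\kappa_n(A)+C,\label{eq:up}\\
b_2&\ge\log_2(1/\delta)+\kappa_n(A)-C\qquad\text{if }N\ge6\ln(1/\delta),\label{eq:low2}\\
b_\infty&\ge\log_2(1/\delta)+\kappa_n(A)-\log_2\ln(2N/\delta)-C.\label{eq:lowinf}
\end{align}
\end{subequations}
\end{theorem}
\pf
\emph{Upper bound.}
We use an unequal allocation of bits, as in \cite{MR}.
Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $W_n$, with eigenvalues $w_i\ge1$.
At step $k$, round the coordinate of $As_{k-1}+x_k$ along $u_i$ stochastically to a multiple of $\Delta_i=\delta/(2\sqrt{w_i})$.
If $e_{ki}$ is the rounding error, then $s_k-y_k=\sum_{j\le k}\sum_iA^{k-j}u_ie_{ji}$.
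The $l$th entry of this vector satisfies \eqref{eq:azuma} with some $\sigma_l^2$, and
\[
\sum_l\sigma_l^2\le\frac14\sum_i\Delta_i^2\sum_{j<n}\nt{A^ju_i}^2=\frac14\sum_i\Delta_i^2w_i=\frac{\delta^2N}{16}.
\]
Hence $\E\nt{s_k-y_k}^2\le\delta^2N/16$.
By Minkowski's inequality, $\E\nt{s_k-y_k}^4\le16(\sum_l\sigma_l^2)^2\le\delta^4N^2/16$.

Let the method output $s_k$ until $\nt{s_k}>2\sqrt N$, and from then on let it stay in a failure state with output zero.
For solutions in the ball, Markov's inequality bounds the probability of failure by $n\delta^4/16\le\delta^2/16$.
The squared error in the failure state is at most $N$, so the accuracy is $\delta$.
The other states are lattice points whose centered cells, of volume $(\delta/2)^N2^{-N\kappa_n(A)}$, lie in the ball of radius $3\sqrt N$.
That ball has volume at most $(18\pi\mathrm e)^{N/2}$, which proves \eqref{eq:up}.

\emph{Lower bounds.}
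Scale $T$ so that its singular values lie in $[1,c]$, and put $A'=TAT^{-1}$.
Since $I\le T^TT\le c^2I$, we have $|\kappa_n(A')-\kappa_n(A)|\le\log_2c$.
Let $x_k'$ be the Gaussian sources of Lemma \ref{lem:gauss} below for $A'$, with solution $y_k'$.
For a number $\beta\in(0,1]$, give the method the sources $x_k=\beta T^{-1}x_k'$.
Then $y_k=\beta T^{-1}y_k'$ is centered Gaussian with covariance at most $2\beta^2I$.

For the ball, take $\beta=1/4$.
Then $\E\exp(2\nt{y_k}^2)\le2^{N/2}$, so $\Pr(y_k\notin\mathcal K)\le\exp(-N)\le\delta^6$.
For the cube, take $\beta^{-2}=4\ln(2N/\delta^6)$, so that $\Pr(y_k\notin\mathcal K)\le2N\exp(-1/(4\beta^2))=\delta^6$.
In both cases, the event that some $y_k$ leaves $\mathcal K$ has probability at most $n\delta^6\le\delta^4$.

Projecting the outputs onto the convex set $\mathcal K$ preserves the accuracy, so we may assume $\nt{\hat y_k}\le\sqrt N$.
The Cauchy--Schwarz inequality on the exceptional event then gives
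\[
\E\nt{\hat y_k-y_k}^2\le\delta^2N+\delta^2\big(\E(\sqrt N+\nt{y_k})^4\big)^{1/2}\le C\delta^2N.
\]
Thus $T\hat y_k/\beta$ approximates $y_k'$ as required in Lemma \ref{lem:gauss}, with $C\delta/\beta$ in place of $\delta$.
Since $n\delta^2\le1$, the lemma yields $b\ge\log_2(1/\delta)+\kappa_n(A)-\log_2\beta^{-2}-C$.
The two choices of $\beta$ give \eqref{eq:low2} and \eqref{eq:lowinf}.
\epf{Theorem}{thm:memory}

The sources in the next lemma replace the energy that $A$ dissipates, so the solution keeps unit size in every direction.
Each step then forces the method to forget something, and later sources do not reveal what was forgotten.

\begin{lemma}
\label{lem:gauss}
Let $\nt A\le1$.
Let the $x_k$ be independent centered Gaussian vectors with covariances $\Sigma_1=I$ and $\Sigma_k=I-AA^T+I/n$ for $k\ge2$.
Then the covariance of $y_k$ lies between $I$ and $2I$ for $1\le k\le n$.
For any $\delta>0$, a one-pass method that achieves $\E\nt{\hat y_k-y_k}^2\le\delta^2N$ on these sources for all $k\le n$ has
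\[
b\ge\log_2(1/\delta)+\kappa_n(A)-\tfrac12\log_2\big(8(1+n\delta^2)\big).
\]
\end{lemma}
\pf
The covariances $Y_k$ of $y_k$ satisfy $Y_1=I$ and $Y_k-I=A(Y_{k-1}-I)A^T+I/n$, which gives the first claim.

Fix the random choices of the method so that the sum over $k$ of the mean square errors is at most $n\delta^2N$.
Replacing $\hat y_k$ by $\E[y_k\mid\mu_k]$ does not increase these errors.
Let $D_k$ be the covariance of $y_k-\hat y_k$, with $D_0=0$, and put $\delta_k^2=\tr D_k/N$.
Then $\sum_k\delta_k^2\le n\delta^2$.

Since $x_k$ is independent of the past, $v_k=A\hat y_{k-1}+x_k$ equals $\E[y_k\mid\mu_{k-1},x_k]$.
The vector $v_k-\hat y_k$ is a function of $\mu_{k-1}$ and $x_k$, so it is uncorrelated with $y_k-v_k=A(y_{k-1}-\hat y_{k-1})$.
Writing $\Xi_k$ for the covariance of $v_k-\hat y_k$, we obtain
\begin{equation}
\label{eq:D}
D_k=AD_{k-1}A^T+\Xi_k.
\end{equation}

We next bound $\det\Xi_k$ from below.
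Let $\Ent$ and $\Inf$ denote differential entropy and mutual information in bits.
We use the data processing inequality, and the fact that a vector with covariance $\Sigma$ has entropy at most $\frac12\log_2\det(2\pi\mathrm e\Sigma)$, with equality for a Gaussian \cite{CT}.
Let $x'$ be a copy of $x_k$ independent of everything else, and put $v'=A\hat y_{k-1}+x'$.
Then $v'$ has the law of $v_k$, and it is independent of $y_k$ given $\mu_{k-1}$.
Therefore
\[
\Ent(v_k)-\Ent(x_k)=\Inf(\mu_{k-1};v')\ge\Inf(y_k;v')\ge\Ent(y_k)-\Ent(y_k-v').
\]
The covariance of $y_k-v'$ is $AD_{k-1}A^T+2\Sigma_k$.
Using $Y_k\ge I$, $\Sigma_k\ge I/n$ and the inequality between arithmetic and geometric means, we find
\[
\Ent(v_k)\ge\frac N2\log_2(2\pi\mathrm e)-\frac12\log_2\det\big(2I+\Sigma_k^{-1}AD_{k-1}A^T\big)\ge\frac N2\log_2\frac{2\pi\mathrm e}{2+n\delta_{k-1}^2}.
\]
On the other hand, $\mu_k$ takes at most $2^{bN}$ values, so
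\[
\Ent(v_k)-bN\le\Ent(v_k\mid\mu_k)\le\Ent(v_k-\hat y_k)\le\tfrac12\log_2\det(2\pi\mathrm e\,\Xi_k).
\]
The two estimates give
\begin{equation}
\label{eq:Xi}
(\det\Xi_k)^{1/N}\ge\frac{4^{-b}}{2+n\delta_{k-1}^2}.
\end{equation}

It remains to add up these losses.
Put $n'=\lceil n/2\rceil$.
The matrices $(A^j)^TA^j$ decrease with $j$, so $W_{n-k+1}\ge W_{n'}\ge W_n/2$ for $k\le n'$.
For positive semidefinite $W$ and $\Xi$ we have $\tr(W\Xi)\ge N(\det W\det\Xi)^{1/N}$.
By \eqref{eq:D}, \eqref{eq:Xi} and the convexity of $1/x$,
\[
n\delta^2\ge\frac1N\sum_{k=1}^n\tr D_k=\frac1N\sum_{k=1}^n\tr(W_{n-k+1}\Xi_k)\ge\frac{4^{\kappa_n(A)-b}}2\sum_{k=1}^{n'}\frac1{2+n\delta_{k-1}^2}\ge\frac{4^{\kappa_n(A)-b}}2\cdot\frac{n/2}{2+2n\delta^2}.
\]
Solving for $b$ proves the lemma.
\epf{Lemma}{lem:gauss}

\subsection{Consequences for difference schemes}
\begin{corollary}[Dichotomy]
\label{cor:dich}
Let $G$ be a stable scheme with $m$ components, let $A=G(S)$, and let $\delta\le1$.
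There is a constant $C$, depending only on $G$, for which the following hold.
\begin{enumerate}
\item[(a)] If $G$ is damped, then for all $n$ and all $L\ge C$,
\[
b_\infty\le\log_2\frac1\delta+C+\frac CL\log_2\frac{2n}\delta.
\]
\item[(b)] If $G$ is not damped, then for all $n\le\delta^{-2}$ and all $L$,
\[
b_\infty\ge\log_2\frac1\delta+\frac1{2m}\log_2n-\log_2\ln\frac{2N}\delta-C.
\]
\end{enumerate}
\end{corollary}
\pf
(a) Apply Theorem \ref{thm:const} with $M=1$, with $\epsilon$ the largest power of two such that $(\Lambda+1)\epsilon\le\delta$, and with $\eta=\epsilon/K_n$.
Since only \eqref{eq:round} was used, we may let $fl$ round to the nearest multiple of $2\epsilon$.
A bulk unknown then takes at most $2/\epsilon+1$ values.
Each of the $\mathcal O(N/L)$ seam unknowns is stored as a multiple of $\eta$ in $[-2,2]$, which takes $\mathcal O(\log(2n/\delta))$ bits.

(b) By the Kreiss matrix theorem \cite[Section 4.9]{RM}, stability provides a constant $c$ and Hermitian matrices $H(\zeta)$ with $c^{-1}I\le H(\zeta)\le cI$ and $G(\zeta)^*H(\zeta)G(\zeta)\le H(\zeta)$.
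The discrete Fourier transform reduces $A$ to $L^d$ blocks $G(\zeta)$.
Assemble the corresponding $H(\zeta)$ into an $N\times N$ matrix $H$ in the original basis.
As $A$ is real, $T=(\operatorname{Re}H)^{1/2}$ satisfies the hypothesis of Theorem \ref{thm:memory}, with $c$ independent of $L$.
Each block $G(\zeta)$ has an eigenvalue of modulus one.
Testing on its eigenvector shows that the corresponding block of $W_n$ has an eigenvalue at least $n$.
The other eigenvalues are at least $1$.
Hence $\kappa_n(A)\ge\frac1{2m}\log_2n$, and \eqref{eq:lowinf} applies.
\epf{Corollary}{cor:dich}

The method behind \eqref{eq:up} needs a global change of basis.
For scalar schemes on fine grids, Algorithm \ref{alg:sweep} loses the same number of bits while it stores ordinary grid values.

\begin{corollary}[The sweep attains the formula]
\label{cor:szego}
Let $G$ be a stable scheme with $m=1$.
For every $n$ there is a causal polynomial $q$ such that $Q=q(S)$ satisfies $V_n\le2\cdot4^{\kappa_n(A)}$ for all sufficiently large $L$.
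\end{corollary}
\pf
Put $f=\sum_{j<n}|G|^{2j}\ge1$, and let integrals denote means over $\T^d$.
For fixed $q$, as $L\to\infty$, the discrete Fourier transform gives $V_n\to\int|q|^2f$ and $4^{\kappa_n(A)}\to\exp\int\ln f$.
The theorem of Szeg\H o, in the form due to Helson and Lowdenslager \cite{HL} (see also \cite[Section 8.3]{rudin}), states that $\exp\int\ln f$ is the infimum of $\int|q|^2f$ over the complex polynomials $q=1+\sum_{\nu\succ0}q_\nu\zeta^\nu$.
Since $f(\bar\zeta)=f(\zeta)$, conjugating the coefficients of $q$ preserves the integral.
By convexity, replacing them by their real parts does not increase it.
Choose a real $q$ within a factor $3/2$ of the infimum.
\epf{Corollary}{cor:szego}

With this $q$, the root mean square error in Theorem \ref{thm:sr} is at most $2^{\kappa_n(A)+1/2}\epsilon M$.
Plain stochastic rounding is the case $q=1$, for which $V_n$ tends to the arithmetic mean $\int f$.

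\section{Examples}
\label{sec:examples}

\subsection{Pedagogical}
Take the one-dimensional heat scheme $A=(S+2I+S^{-1})/4$, the constant state $1$, and the source $\epsilon/2$ at every point and step.
The exact solution rises by $\epsilon/2$ per step.
Plain nearest rounding returns $1$ forever, even with exact temporaries.
Algorithm \ref{alg:sweep} with $Q=\nabla$ and ties to even treats the first four bulk points as follows, and then repeats the pattern.
\begin{center}
\begin{tabular}{llll}
point 1: & $w=1+\epsilon/2$ & $s=1$ & $e=-\epsilon/2$\\
point 2: & $w=1+\epsilon$ & $s=1$ & $e=-\epsilon$\\
point 3: & $w=1+3\epsilon/2$ & $s=1+2\epsilon$ & $e=\epsilon/2$\\
point 4: & $w=1$ & $s=1$ & $e=0$
\end{tabular}
\end{center}
The four stored values have exactly the right mean.
The error is a pattern of period four with mean zero, and the scheme at least halves the root mean square of such a pattern in each step.

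For a guarantee on all data, take $Q=\nabla^3$.
Lemma \ref{lem:binom} gives $\nm{A^jQ}\le8\binom{2j+3}3^{-1/2}$, so \eqref{eq:tele} yields $\Lambda_n\le8\sqrt6<20$.
The error is therefore at most $20\epsilon M+n\eta$ on every grid, as long as this quantity does not exceed $M$.

\subsection{Three classical schemes}
Table \ref{tbl} lists the variance factors of Section \ref{sec:sr} in one dimension, with Courant number $c\in(0,1)$.
For the upwind scheme, $1-|G|^2=c(1-c)|1-\zeta|^2$.
For the Lax--Wendroff scheme, $1-|G|^2=\frac14c^2(1-c^2)|1-\zeta|^4$.
For the heat scheme above, $1-|G|^2=\frac14|1-\zeta|^2(1+G)$ with $0\le G\le1$.
The bounds on $V_n$ follow from \eqref{eq:lyap} with $P$ a multiple of $I$.
The second column is the order of $\int\sum_{j<n}|G|^{2j}$, and the last is $\exp\big(-\int\ln(1-|G|^2)\big)$.

\begin{table}[ht]
\centering
\caption{Variance factors under stochastic rounding. The second and last columns refer to the limit $L\to\infty$. The fourth holds for all $n$ and $L$.}
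\label{tbl}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\hline
scheme & $V_n$ for $Q=I$ & $Q$ & bound on $V_n$ & $\lim_{n\to\infty}4^{\kappa_n}$\\
\hline
upwind & $\asymp n^{1/2}$ & $\nabla$ & $\frac1{c(1-c)}$ & $\frac1{c(1-c)}$\\
Lax--Wendroff & $\asymp n^{3/4}$ & $\nabla^2$ & $\frac4{c^2(1-c^2)}$ & $\frac4{c^2(1-c^2)}$\\
heat & $\asymp n^{1/2}$ & $\nabla$ & $4$ & $16(3-2\sqrt2)$\\
\hline
\end{tabular}
\end{table}

For the two hyperbolic schemes, a sweep that holds one or two error terms reaches the limiting geometric mean exactly.
The Lax--Wendroff scheme with $c^2=1/2$ loses at most two bits in root mean square, however many steps are taken, apart from the effect of $\eta$ and the exceptional event in Theorem \ref{thm:sr}.
For the heat scheme, the limit of $\kappa_n$ is $\log_2\big(4/(1+\sqrt2)\big)<0.73$.

\section{Conclusions}
\label{sec:concl}
For explicit, stable, linear schemes with constant coefficients, damping at a single frequency decides whether accuracy over many steps requires a wider state.
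A damped scheme can pass its rounding errors along the grid.
It then loses a bounded number of bits, and needs higher precision only for temporaries and on a seam.
An undamped scheme needs a number of extra bits per unknown that grows with $\log n$, in the range $n\delta^2\le1$, whatever the encoding.
The quantity $\kappa_n(A)$ measures this cost for every contraction.

The lower bounds concern sources that are read once and excite all frequencies, and do not exclude savings for smoother data.
The constant in Theorem \ref{thm:const} can be large, and we have not measured running times.
We also leave open whether a uniform bound holds for inviscid nonlinear problems with shocks, and whether the bounds of Corollary \ref{cor:energy} can be obtained without randomness.

\begin{thebibliography}{99}
\small
\bibitem{barad} M.~F. Barad. A wider state, not wider arithmetic, for single-precision time integration. arXiv:2611.05365, 2026.
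\bibitem{CS} J.~N. Cooper and J.~Spencer. Simulating a random walk with constant error. {\em Combin. Probab. Comput.}, 15:815--822, 2006.
\bibitem{CT} T.~M. Cover and J.~A. Thomas. {\em Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{CG} M.~Croci and M.~B. Giles. Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision. {\em IMA J. Numer. Anal.}, 43:1358--1390, 2023. arXiv:2010.16225.
\bibitem{DD} I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. {\em Ann. of Math.}, 158:679--710, 2003.
\bibitem{dekker} T.~J. Dekker. A floating-point technique for extending the available precision. {\em Numer. Math.}, 18:224--242, 1971.
\bibitem{FS} R.~W. Floyd and L.~Steinberg. An adaptive algorithm for spatial greyscale. {\em Proc. Soc. Inf. Display}, 17:75--77, 1976.
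\bibitem{GB} L.~Gao and F.~Baidoo. Dekker's floating point number system and compensated summation algorithms. arXiv:2602.19452, 2026.
\bibitem{GH} L.~Gao and K.~Harms. Half precision wave simulation. arXiv:2310.00236, 2023.
\bibitem{GC} M.~A. Gerzon and P.~G. Craven. Optimal noise shaping and dither of digital signals. In {\em 87th Convention of the Audio Engineering Society}, 1989.
\bibitem{HL} H.~Helson and D.~Lowdenslager. Prediction theory and Fourier series in several variables. {\em Acta Math.}, 99:165--202, 1958.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{kahan} W.~Kahan. Pracniques: further remarks on reducing truncation errors. {\em Comm. ACM}, 8:40, 1965.
\bibitem{KO} H.-O. Kreiss and J.~Oliger. {\em Methods for the Approximate Solution of Time Dependent Problems}. GARP Publications Series 10, 1973.
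\bibitem{MR} C.~T. Mullis and R.~A. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. {\em IEEE Trans. Circuits Syst.}, 23:551--562, 1976.
\bibitem{RM} R.~D. Richtmyer and K.~W. Morton. {\em Difference Methods for Initial-Value Problems}. Interscience, second edition, 1967.
\bibitem{rudin} W.~Rudin. {\em Fourier Analysis on Groups}. Interscience, 1962.
\bibitem{SS} T.~Sauerwald and H.~Sun. Tight bounds for randomized load balancing on arbitrary network topologies. In {\em Proc. 53rd IEEE Symposium on Foundations of Computer Science}, pages 341--350, 2012.
\bibitem{TSM} S.~Tatikonda, A.~Sahai, and S.~Mitter. Stochastic linear control over a communication channel. {\em IEEE Trans. Automat. Control}, 49:1549--1561, 2004.
\bibitem{TL} T.~Thong and B.~Liu. Error spectrum shaping in narrow-band recursive filters. {\em IEEE Trans. Acoust. Speech Signal Process.}, 25:200--203, 1977.
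\end{thebibliography}

\end{document}
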